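# Linear-time regrets and exact optimal queries for the incremental elicitation of Choquet capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the elicitation of a general Choquet capacity by minimax regret, for $m$ alternatives evaluated on $n$ criteria. When the queries compare a binary alternative with a constant profile, Benabbou, Perny and Viappiani compute a pairwise max regret in time $O(n^2)$. We give a closed formula for this regret and evaluate it, together with a worst-case capacity, in the optimal time $O(n)$ once the two performance vectors are sorted. When $m\ge n$, all regrets can then be kept up to date in constant amortized time per pair and per answer.

We also show that a query with the best worst-case regret reduction can be found without enumerating the $2^n-2$ proper coalitions. It is computed exactly in expected time $O(m^2n\log^2(mn))$ for choice and ranking, and in time $O(mn\log^2(mn))$ for sorting into a fixed number of categories.

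*Keywords:* Choquet integral, capacity, incremental elicitation, minimax regret, query selection, computational complexity.

## 1. Introduction

A decision support system must learn how its user trades one criterion against another. The Choquet integral is a standard model for this task when criteria interact [2]. Its parameter, called a capacity, has one value per coalition of criteria, so the Decision Maker (DM) cannot be asked to specify it entirely. Incremental elicitation by minimax regret [3, 4] avoids this by asking one question at a time and stopping as soon as some alternative is provably close to optimal. Between two questions, the system has to update the regrets and select the next query.

Benabbou, Perny and Viappiani [1] made this approach practical for general capacities, using queries that compare a binary alternative with a constant profile. They reduce a pairwise max regret to a linear program of size $O(n)$, and their main result (Algorithm 1 and Proposition 6 in [1]) solves this program in time $O(n^2)$. To find an optimal query they run a bisection for each of the $2^n-2$ proper coalitions, and they propose a heuristic to avoid this enumeration.

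Such queries were later used in combinatorial optimization [5], and incremental elicitation has been carried over to the Sugeno integral [6]. Regrets can also be computed from the extreme points of the set of capacities [7], but these are too numerous in general. The program of [1] is the dual of a minimum-cost flow problem with $O(n)$ arcs, so the general algorithm of [8] solves it in time $n^{1+o(1)}$ for polynomially bounded integer data. We know of no earlier linear-time method, and of no polynomial method for finding an optimal query.

Our starting point is that the difference of two Choquet integrals splits into $O(n)$ terms involving at most two coalitions each, and that a single admissible capacity maximizes all these terms at once. The splitting does not depend on the answers of the DM. This leads to the following bounds.

| Task | Benabbou et al. [1] | This paper |
|---|---|---|
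| One pairwise max regret, vectors sorted | $O(n^2)$ | $O(n)$, optimal (Proposition 1) |
| All regrets after each of $Q$ answers | $O(Qm^2n^2)$ | $O(mn\log n+m^2n+Qm(m+n))$ (Proposition 3) |
| Optimal query for choice or ranking | $2^n-2$ bisections | exact, expected $O(m^2n\log^2(mn))$ (Proposition 6) |
| Optimal query for sorting | $2^n-2$ bisections | exact, $O(mn\log^2(mn))$ (Proposition 8) |

Several ingredients come from earlier work. The fact that only one direction of inclusion between level sets matters is Proposition 3 of [1]. Our splitting is a greedy transportation plan in the spirit of Hoffman [9]; such plans are used in [10] to evaluate a single Choquet integral. Balancing the two answers to a query is taken from [1, 3], and attaching a recommendation to each answer is inspired by [11]. The random sampling step is a standard device [12].

Section 2 sets the notation. *Choice* is treated in Sections 3.1 to 3.4, *ranking* in Section 3.5 and *sorting* in Section 4. The more technical proofs are in the Appendix.

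## 2. Background and notations

Let $N=\{1,\dots,n\}$, $n\ge2$, be the set of criteria and let $\mathcal X\subset[0,1]^n$ be a set of $m$ alternatives. We write $t^+=\max\{t,0\}$, and $(i,i']$ for $\{i+1,\dots,i'\}$. Running times count arithmetic operations and comparisons at unit cost.

### 2.1. Choquet integrals and level sets

For each $x\in\mathcal X$, sort the components as $x_{(1)}\le\dots\le x_{(n)}$, breaking ties once and for all. Let $r_x(k)$ be the rank of criterion $k$. The *level sets* of $x$ are $X_{(i)}=\{k:r_x(k)\ge i\}$, and those of $y$ are written $Y_{(j)}$.

**Definition 1.** A *capacity* is a function $v:2^N\to[0,1]$, monotone for inclusion, with $v(\emptyset)=0$ and $v(N)=1$. The *Choquet integral* of $x$ is
$$C_v(x)=\sum_{i=1}^n a^x_i\,v(X_{(i)}),\qquad\text{where } a_i^x=x_{(i)}-x_{(i-1)}\text{ and }x_{(0)}=0.$$

For a nonempty $A\subseteq N$, put $r_x^-(A)=\min_{k\in A}r_x(k)$ and $r_x^+(A)=\max_{k\notin A}r_x(k)$, with $r_x^+(N)=0$. Then
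$$A\subseteq X_{(i)}\iff i\le r_x^-(A),\qquad X_{(i)}\subseteq A\iff i>r_x^+(A).\tag{1}$$

### 2.2. Minimax regret

Let $\Theta_{\mathcal P}\ne\emptyset$ be the set of capacities compatible with the statements $\mathcal P$ collected so far.

**Definition 2.** The *pairwise max regret*, the *max regret* and the *minimax regret* are
$$\mathrm{PMR}(x,y)=\max_{v\in\Theta_{\mathcal P}}\{C_v(y)-C_v(x)\},\quad \mathrm{MR}(x)=\max_{y\in\mathcal X}\mathrm{PMR}(x,y),\quad \mathrm{mMR}=\min_{x\in\mathcal X}\mathrm{MR}(x).$$

### 2.3. Queries and bounds

As in [1], a *query* $(A,\lambda)$ compares the indicator vector of $A$ with $(\lambda,\dots,\lambda)$. The *positive answer* is $v(A)\ge\lambda$ and the *negative answer* is $v(A)\le\lambda$. The set $\mathcal P$ consists of such inequalities, including those expressing $v(\emptyset)=0$ and $v(N)=1$.

Let $l_A$ be the largest lower bound stated for a subset of $A$, and $u_A$ the smallest upper bound stated for a superset of $A$. Both $l$ and $u$ are monotone, and $\Theta_{\mathcal P}$ is the set of monotone $v$ with $l\le v\le u$. In particular $l,u\in\Theta_{\mathcal P}$.

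**Definition 3.** A query is *admissible* if $\emptyset\ne A\ne N$ and $\lambda\in[l_A,u_A]$. Its *worst-case minimax regret* $\mathrm{WmMR}(A,\lambda)$ is the larger of the two values of $\mathrm{mMR}$ resulting from its two answers. An admissible query is *optimal* if it minimizes $\mathrm{WmMR}$.

We only store the nonincreasing vectors $l^x=(l_{X_{(i)}})_i$ and $u^x=(u_{X_{(i)}})_i$, for $x\in\mathcal X$. Let $l^x{\uparrow}(r,\lambda)$ be obtained by replacing $l^x_i$ with $\max\{l^x_i,\lambda\}$ for all $i\le r$. Let $u^x{\downarrow}(r,\lambda)$ be obtained by replacing $u^x_i$ with $\min\{u^x_i,\lambda\}$ for all $i>r$. By (1), the whole effect of an answer is, for each $x$,
$$l^x\leftarrow l^x{\uparrow}(r_x^-(A),\lambda)\ \text{ if positive},\qquad u^x\leftarrow u^x{\downarrow}(r_x^+(A),\lambda)\ \text{ if negative}.\tag{2}$$

## 3. Choice and ranking

We first compute one regret (Section 3.1), then all regrets over a whole session (Section 3.2), and then turn to query selection.

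### 3.1. A closed formula for the pairwise max regret

Fix $x,y\in\mathcal X$ and abbreviate $a_i=a_i^x$, $b_j=a_j^y$, $l_i=l_i^x$ and $u_j=u_j^y$. Let $\pi(i)=1+r_y^+(X_{(i)})$, so that
$$Y_{(j)}\subseteq X_{(i)}\iff j\ge\pi(i).$$
The map $\pi$ is nondecreasing, and a running maximum computes it in time $O(n)$. Algorithm 1 cancels the weight of each $Y_{(j)}$ against the weights of the level sets of $x$ that contain it, smallest sets first.

**Algorithm 1: Matching the level sets of $x$ and $y$**

```
a' ← a;  b' ← b;  M ← empty list;  S ← empty stack
e(i) ← n+1 for all i
for j = 1..n+1 do
    push on S, in increasing order, all i with π(i) = j
    if j ≤ n then                          // "service of j"
        while b'_j > 0 and S is not empty do
            i ← top of S;  w ← min(a'_i, b'_j)
            append (i,j,w) to M
            a'_i ← a'_i − w;  b'_j ← b'_j − w
            if a'_i = 0 then pop i and set e(i) ← j
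return M, a', b', e
```

Each iteration of the while loop pops an index or ends a service. Hence $|M|\le 2n$ and the running time is $O(n)$. Note that the algorithm never reads the bounds. For arbitrary vectors $(l_i)$ and $(u_j)$, define
$$\Phi_{xy}(l,u)=\sum_j b'_ju_j-\sum_i a'_il_i-\sum_{(i,j,w)\in M}w\,(l_i-u_j)^+.\tag{3}$$
This function is nonincreasing in each $l_i$ and nondecreasing in each $u_j$. Our main result is the following.

**Proposition 1.** *We have $\mathrm{PMR}(x,y)=\Phi_{xy}(l^x,u^y)$. Equivalently,*
$$\mathrm{PMR}(x,y)=C_u(y)-C_l(x)-\sum_{(i,j,w)\in M}w\,(u_j-l_i)^+.\tag{4}$$
*With $u_{n+1}=0$ and $c_i=\max\{l_i,u_{e(i)}\}$, the maximum is attained by the capacity*
$$v^*(A)=\min\Big\{u_A,\ \min_{i:\,A\subseteq X_{(i)}}c_i\Big\}.$$
*Given the ranks and the bounds, the regret and the values of $v^*$ on the level sets of $x$ and $y$ are computed in time $O(n)$.*

**Proof.** The triples of $M$ with first index $i$ have total weight $a_i-a_i'$, and those with second index $j$ have total weight $b_j-b_j'$. Together with $t+(-t)^+=t^+$, this shows that the right-hand sides of (3) and (4) agree. It also gives, for every $v$,
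$$C_v(y)-C_v(x)=\sum_j b'_jv(Y_{(j)})-\sum_i a'_iv(X_{(i)})-\sum_{(i,j,w)\in M}w\,\big[v(X_{(i)})-v(Y_{(j)})\big].\tag{5}$$

The indices pushed before the service of $j$ are exactly the $i$ with $Y_{(j)}\subseteq X_{(i)}$. For $v\in\Theta_{\mathcal P}$, each bracket in (5) is therefore at least $0$, and it is also at least $l_i-u_j$. Comparing (5) with (3) term by term yields $\mathrm{PMR}(x,y)\le\Phi_{xy}(l^x,u^y)$.

The function $v^*$ is monotone and $v^*\le u$. Moreover $u_A\ge l_A$, and $A\subseteq X_{(i)}$ implies $c_i\ge l_i\ge l_A$. Thus $v^*\in\Theta_{\mathcal P}$. It remains to show that $v^*$ attains the bound in every term. We use the following fact: if $i'$ is popped during or before the service of $j$, then $c_{i'}\ge u_{e(i')}\ge u_j$.

- *Case $a'_i>0$.* The index $i$ is never popped, so $v^*(X_{(i)})\le c_i=l_i$.
- *Case $b'_j>0$.* The service of $j$ ends with an empty stack. Hence $c_{i'}\ge u_j$ whenever $Y_{(j)}\subseteq X_{(i')}$, and $v^*(Y_{(j)})=u_j$.
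- *Case $(i,j,w)\in M$.* Put $\xi_i=\min_{i'\le i}c_{i'}$. When this triple is created, all $i'\le i$ have been pushed, and every $i'>i$ pushed so far has been popped. Hence $v^*(Y_{(j)})=\min\{u_j,\xi_i\}$, while $v^*(X_{(i)})\le\xi_i$. Since $e(i)\ge j$, we have $\xi_i\le c_i\le\max\{l_i,u_j\}$. Therefore
$$v^*(X_{(i)})-v^*(Y_{(j)})\le(\xi_i-u_j)^+\le(l_i-u_j)^+.$$

This proves the formula and the optimality of $v^*$. Finally, $v^*(X_{(i)})=\min\{u_i^x,\xi_i\}$, and $v^*(Y_{(j)})=\min\{u_j,\xi_i\}$ where $i$ is the last index pushed before the service of $j$. All these values are obtained in time $O(n)$. □

The running time is optimal. Indeed, if $x=0$ and $y$ has distinct components, the regret is $\sum_jb_ju_j$, which depends on each of $u_2,\dots,u_n$. Sorting the components is needed only once per alternative, not once per pair.

**Example 1.** Take the instance of Example 2 in [1], where $x=(1,0.8,0.4,0.5,0.1)$ and $y=(0.8,1,0.6,0.2,0.4)$. Here $a=(0.1,0.3,0.1,0.3,0.2)$, every $b_j$ equals $0.2$, and $\pi=(1,3,4,4,6)$. Algorithm 1 returns
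$$M=\big((1,1,0.1),(2,3,0.2),(4,4,0.2),(4,5,0.1),(3,5,0.1)\big).$$
The nonzero residual weights are $b'_1=0.1$, $b'_2=0.2$, $a'_2=0.1$ and $a'_5=0.2$. With the bounds $l^x=(1,0.6,0.3,0.2,0)$ and $u^y=(1,0.9,0.8,0.7,0.4)$, the last sum in (3) vanishes. The regret is $0.1+0.18-0.06=0.22$, the value of the solution found in [1].

*Remark.* The formula also allows the DM to compare two binary alternatives. Let $\sqsubseteq$ be the preorder generated by inclusion and by the resulting statements $v(A)\le v(B)$. Let $l_A$ and $u_A$ be the extreme values of $v(A)$ on $\Theta_{\mathcal P}$. Then $\Theta_{\mathcal P}$ is the set of $\sqsubseteq$-monotone functions between $l$ and $u$. Take for $\pi(i)$ the least $j$ with $Y_{(j)}\sqsubseteq X_{(i)}$, or $n+1$ if there is none. The proof of (4) and of the optimality of $v^*$ then holds with $\sqsubseteq$ in place of $\subseteq$. We do not use this extension below.

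### 3.2. Maintaining regrets during the elicitation

A single answer may change $\Omega(n)$ terms of (4). Nevertheless, the formula need not be evaluated again. View each triple $(i,j,w)\in M$ as a point $(i,j)$ of weight $w$. Because these points come from a stack, they support fast rectangle queries (the proof is in the Appendix; see [13] for related results on pattern-avoiding permutations).

**Proposition 2.** *After $O(n)$ preprocessing, the total weight of the triples in any rectangle $(i_1,i_2]\times(j_1,j_2]$ is obtained in time $O(1)$. These triples can be listed in time $O(1+\kappa)$, where $\kappa$ is their number.*

This leads to the following bound for a whole session.

**Proposition 3.** *For any sequence of $Q$ answers to admissible queries, all values $\mathrm{PMR}$, $\mathrm{MR}$ and $\mathrm{mMR}$ can be computed online after each answer, with $O(m^2n)$ memory, in total time*
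$$O\big(mn\log n+m^2n+Qm(m+n)\big).$$

**Proof.** We sort every alternative, then run Algorithm 1 and the preprocessing of Proposition 2 on every pair. After each answer, the updates (2) and all values $C_l(x)$ and $C_u(x)$ cost $O(mn)$. By (4), it suffices to maintain the sums
$$\Psi_{xy}=\sum_{(i,j,w)\in M}w\,(u^y_j-l^x_i)^+,$$
from which all regrets follow in time $O(m^2)$. Call a triple *active* if $u_j^y>l_i^x$. Bounds only tighten, so an inactive triple stays inactive.

Consider a positive answer with threshold $\lambda$. The modified entries of $l^x$ form an interval, and they all become equal to $\lambda$. Cut this interval into *pieces*, the maximal subintervals on which the old value is constant. Let $J_y(t)=|\{j:u^y_j>t\}|$. A piece $(i_1,i_2]$ with old value $\mu<\lambda$ affects $\Psi_{xy}$ as follows.

- Each triple in $(i_1,i_2]\times(0,J_y(\lambda)]$ loses $w(\lambda-\mu)$. One weight query gives the total loss.
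- Each triple in $(i_1,i_2]\times(J_y(\lambda),J_y(\mu)]$ loses $w(u^y_j-\mu)$. We list these triples. They were active and become inactive.
- The other triples with first index in $(i_1,i_2]$ were already inactive.

For a negative answer, the pieces are intervals $(j_1,j_2]$ on which some $u^y$ drops from $\mu$ to $\lambda$. Let $I_x(t)=|\{i:l_i^x\ge t\}|$. The triples in $(I_x(\lambda),n]\times(j_1,j_2]$ lose $w(\mu-\lambda)$ and are handled by one weight query. Those in $(I_x(\mu),I_x(\lambda)]\times(j_1,j_2]$ lose $w(\mu-l^x_i)$; they are listed and pass from active to inactive.

Suppose that an answer creates $B\le mn$ pieces over all alternatives. We sort their old values together with $\lambda$, and merge this list with each $u^y$ (or each $l^x$). This gives all the required values of $J_y$ (or $I_x$) in time $O(B\log(mn)+m(B+n))$. The rectangle queries take time $O(mB)$ plus the number of listed triples. Each triple is listed at most once in the session, which accounts for $O(m^2n)$ in total.

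It remains to count pieces. If an answer creates $\beta\ge1$ pieces in one vector, it removes $\beta-1$ strict descents between consecutive entries and creates at most two. Each vector thus has $O(n+Q)$ pieces over the session, and the numbers $B$ sum to $O(m(n+Q))$. Adding up the costs, with $\log(mn)=O(m+\log n)$, gives the claim. □

For $m\ge n$, this is $O(n)$ preprocessing per pair, followed by $O(1)$ amortized time per pair and per answer.

### 3.3. The structure of an optimal query

To evaluate hypothetical answers, define for $\lambda\in[0,1]$
$$f_{xy}^r(\lambda)=\Phi_{xy}\big(l^x{\uparrow}(r,\lambda),u^y\big),\qquad g_{xy}^r(\lambda)=\Phi_{xy}\big(l^x,u^y{\downarrow}(r,\lambda)\big).$$
These expressions make sense even when the modified bounds are inconsistent. Both are at most $\mathrm{PMR}(x,y)$. The first is nonincreasing in $r$ and in $\lambda$, and the second is nondecreasing in both. For $\emptyset\ne A\ne N$, put
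$$F_x(A,\lambda)=\max_y f_{xy}^{r_x^-(A)}(\lambda),\qquad G_x(A,\lambda)=\max_y g_{xy}^{r_y^+(A)}(\lambda).$$
By (2) and Proposition 1, if $(A,\lambda)$ is admissible, these are the values of $\mathrm{MR}(x)$ after the positive and the negative answer. Let $p_{x,k}=\max_yf_{xy}^{r_x(k)}$ and $q_{x,k}=\max_yg_{xy}^{r_y(k)}$. Monotonicity in $r$ gives
$$F_x(A,\lambda)=\max_{k\in A}p_{x,k}(\lambda),\qquad G_x(A,\lambda)=\max_{k\notin A}q_{x,k}(\lambda).\tag{6}$$

A *candidate* is a triple $(x,i,x')$ with $x,x'\in\mathcal X$ and $2\le i\le n$. It stands for asking about $X_{(i)}$, then recommending $x$ after a positive answer and $x'$ after a negative one. Its *value* is
$$\min_{\lambda\in[0,1]}\max\{F_x(X_{(i)},\lambda),\,G_{x'}(X_{(i)},\lambda)\}.$$
Let $\rho_0$ denote the current minimax regret. The next result shows that only the level sets of the alternatives need to be considered.

**Proposition 4.** *The minimum of $\mathrm{WmMR}$ over all admissible queries equals the least value $\rho^*$ of a candidate. If $\rho^*<\rho_0$, a best candidate and a minimizing $\lambda$ give an optimal query $(X_{(i)},\lambda)$. Otherwise every admissible query is optimal.*

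**Proof.** For $\emptyset\ne A\ne N$ and $\lambda\in[0,1]$, let
$$W(A,\lambda)=\min_{x,x'}\max\{F_x(A,\lambda),G_{x'}(A,\lambda)\}.$$
Then $W\le\rho_0$, and $W=\mathrm{WmMR}$ on admissible queries. If $\lambda<l_A$, the positive update in (2) changes no vector. If $\lambda>u_A$, the negative update changes none. In both cases $W(A,\lambda)=\rho_0$. Hence $\min W=\min\mathrm{WmMR}$, and every query with $W<\rho_0$ is admissible.

Clearly $\min W\le\rho^*$. Also $\rho^*\le\rho_0$, as we see by taking for $x=x'$ an alternative of least max regret. It remains to prove $\rho^*\le\min W$ when $\min W<\rho_0$.

Let $A,\lambda,x,x'$ attain $\min W$ and put $i=r_x^-(A)$. If $i=1$, then $l^x_1=1$ gives $F_x(A,\lambda)=\mathrm{MR}(x)\ge\rho_0$, which is impossible. So $(x,i,x')$ is a candidate. Since $r_x^-(X_{(i)})=i$, we have $F_x(X_{(i)},\lambda)=F_x(A,\lambda)$. Since $X_{(i)}\supseteq A$, Equation (6) gives $G_{x'}(X_{(i)},\lambda)\le G_{x'}(A,\lambda)$. The value of this candidate is thus at most $\min W$. □

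### 3.4. Efficient generation of optimal queries

Let $T$ be the sorted list made of $0$, $1$ and all entries of the vectors $l^x$ and $u^x$. From (3), in the notation of Section 3.1,
$$f_{xy}^r(\lambda)=\mathrm{PMR}(x,y)-\sum_{i\le r}a_i'(\lambda-l_i)^+-\sum_{(i,j,w)\in M,\ i\le r}w\,(\lambda-\max\{l_i,u_j\})^+,$$
$$g_{xy}^r(\lambda)=\mathrm{PMR}(x,y)-\sum_{j>r}b_j'(u_j-\lambda)^+-\sum_{(i,j,w)\in M,\ j>r}w\,(\min\{l_i,u_j\}-\lambda)^+.$$
These functions are continuous, and affine between consecutive elements of $T$.

Each can be evaluated in time $O(\log n)$ after $O(n\log n)$ preprocessing for the pair $(x,y)$. For $f$, insert the $O(n)$ terms $\omega(\lambda-\theta)^+$, by increasing $i$, into a balanced tree keyed by $\theta$ that stores subtree sums of $\omega$ and $\omega\theta$. Keep all versions by path copying [14]. One search in version $r$ then gives $f^r_{xy}(\lambda)$. For $g$, insert the terms by decreasing $j$.

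The following statement replaces numerical bisection by an exact computation (the proof is in the Appendix). We write $L=\log(mn)$.

**Proposition 5.** *Let $F$ be the maximum of $m$ nonincreasing continuous functions on $[0,1]$, and $G$ the maximum of $m$ nondecreasing ones. Assume that each of these $2m$ functions can be evaluated in time $O(L)$. Assume also that, between two consecutive elements of $T$, each has $O(1)$ affine pieces, computable in time $O(L)$. Then one can compute in time $O(mL^2)$:*

*(a) a minimizer of $\max\{F,G\}$, which is a zero of $F-G$ if such a zero exists;*

*(b) for a given $\rho$, the intervals $\{\lambda:F(\lambda)<\rho\}$ and $\{\lambda:G(\lambda)<\rho\}$.*

**Proposition 6.** *An optimal query can be computed deterministically in time $O(m^3nL^2)$. It can also be computed in expected time $O(m^2nL^2)$ by a randomized algorithm whose output is always correct.*

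**Proof.** The preprocessing takes time $O(m^2nL)$. By Proposition 5(a), a candidate is evaluated in time $O(mL^2)$. There are $H=m^2(n-1)$ candidates, so the first claim follows from Proposition 4. The randomized algorithm has three steps.

1. Evaluate $mn$ candidates drawn independently and uniformly. Let $\rho$ be the least value found.
2. List all candidates whose value is strictly less than $\rho$.
3. Evaluate them, and keep the best candidate seen in Steps 1 and 3.

The candidate kept has value $\rho^*$. Step 1 takes time $O(m^2nL^2)$.

For Step 2, compute the $2mn$ intervals $\{p_{x,k}<\rho\}$ and $\{q_{x,k}<\rho\}$ by Proposition 5(b), in total time $O(m^2nL^2)$. By (6), the candidate $(x,i,x')$ has value less than $\rho$ if and only if
$$\bigcap_{k:\,r_x(k)\ge i}\{p_{x,k}<\rho\}\ \cap\bigcap_{k:\,r_x(k)<i}\{q_{x',k}<\rho\}\ne\emptyset.$$
For fixed $x$ and $x'$, prefix and suffix intersections decide this for all $i$ in time $O(n)$.

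For Step 3, order the candidates by value. The $t$-th one is listed only if none of the first $t$ was drawn. The expected length of the list is therefore at most
$$\sum_{t=1}^H(1-t/H)^{mn}\le \frac{H}{mn+1}<m.$$
Step 3 thus takes expected time $O(m^2L^2)$. □

Query selection over a longer horizon is raised as a research direction in [1]. A *questionnaire of depth $d$* is a binary tree of depth at most $d$ whose internal nodes carry queries, each admissible given the answers above it. Its value is the largest minimax regret at a leaf. The argument of Proposition 4 extends to this setting, with an exponent that grows quickly with $d$ (the proof is in the Appendix).

**Proposition 7.** *For each fixed $d$, a questionnaire of depth $d$ and of minimum value can be computed in time polynomial in $m$ and $n$.*

### 3.5. Ranking

The ranking procedure of [1] repeatedly solves a choice problem and removes the selected alternative. Proposition 6 applies to the remaining alternatives at each stage. To combine removals with Proposition 3, keep each row of the table of pairwise regrets in a heap, rebuilt in time $O(m)$ after each answer. A removal deletes one entry from each heap. The regret computations for a complete ranking thus cost only $O(m^2\log m)$ more than the bound of Proposition 3.

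## 4. Sorting with thresholds

### 4.1. Regret of an assignment

Let $\alpha_0\ge\dots\ge\alpha_s$ be thresholds defining $s$ categories $[\alpha_h,\alpha_{h-1}]$. In [1], the regret of assigning $x$ to a category is the largest distance from $C_v(x)$ to that category, over $v\in\Theta_{\mathcal P}$. Each alternative goes to a category of least regret, and $\mathrm{MmMR}$ is the largest of the resulting regrets. As $C_v(x)$ ranges from $C_l(x)$ to $C_u(x)$, we have (see Propositions 8 and 10 in [1])
$$\mathrm{MmMR}=\max_x\varphi(C_u(x),C_l(x)),\qquad \varphi(U,V)=\min_{1\le h\le s}\max\{U-\alpha_{h-1},\,\alpha_h-V,\,0\}.$$
An admissible query is now called optimal if it minimizes the larger of the two values of $\mathrm{MmMR}$ resulting from its answers.

### 4.2. Efficient generation of optimal queries

For each criterion $k$, define
$$p_k(\lambda)=\max_x\varphi\Big(C_u(x),\ C_l(x)+\sum_{i\le r_x(k)}a_i^x(\lambda-l^x_i)^+\Big),$$
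$$q_k(\lambda)=\max_x\varphi\Big(C_u(x)-\sum_{i>r_x(k)}a_i^x(u^x_i-\lambda)^+,\ C_l(x)\Big).$$
The function $\varphi$ is nondecreasing in $U$ and nonincreasing in $V$. Hence $p_k$ is nonincreasing and $q_k$ is nondecreasing. Both are continuous, and $p_k(0)=q_k(1)=\rho_0$, where $\rho_0$ now denotes the current $\mathrm{MmMR}$. We may therefore choose $\lambda_k\in[0,1]$ with $p_k(\lambda_k)=q_k(\lambda_k)$.

**Proposition 8.** *The worst-case regret of an optimal sorting query is*
$$\min_{\lambda\in[0,1]}\ \max_{k\in N}\ \min\{p_k(\lambda),q_k(\lambda)\}.$$
*If it is less than $\rho_0$, it is attained with one of the at most $n-1$ proper nonempty sets of the form $\{k:\lambda_k\le t\}$. For fixed $s$, an optimal query is computed deterministically in time $O(mnL^2)$.*

**Proof.** For any $A\subseteq N$ and $\lambda\in[0,1]$, let $W(A,\lambda)$ be the largest of the numbers $p_k(\lambda)$, $k\in A$, and $q_k(\lambda)$, $k\notin A$. By (2) and the monotonicity of $\varphi$, this is the worst-case regret of $(A,\lambda)$ when the query is admissible.

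We always have $W\le\rho_0$. Equality holds when $\lambda\notin[l_A,u_A]$, as in the proof of Proposition 4. It also holds for $A=N$ and for $A=\emptyset$: take the criterion of rank $1$, respectively $n$, in an alternative attaining $\rho_0$. We may therefore minimize $W$ without any constraint. A minimizer is admissible if $\min W<\rho_0$, and otherwise every admissible query is optimal.

For fixed $\lambda$, we have $p_k(\lambda)\le q_k(\lambda)$ if $\lambda_k\le\lambda$, and $p_k(\lambda)\ge q_k(\lambda)$ otherwise. The set $\{k:\lambda_k\le\lambda\}$ thus selects the smaller number for every $k$. This proves the first two claims.

With prefix sums and binary search, each sum defining $p_k$ or $q_k$ is evaluated in time $O(\log n)$. These sums are affine between consecutive elements of $T$, and $\varphi$ has $O(1)$ affine pieces for fixed $s$. Proposition 5(a) therefore gives each $\lambda_k$ in time $O(mL^2)$. The sets $\{k:\lambda_k\le t\}$ are nested, so all their ranks $r_x^-$ and $r_x^+$ are found in time $O(mn)$ once the $\lambda_k$ are sorted. Given these ranks, the regret after either answer is a maximum of $m$ functions of the same kind. One more application of Proposition 5(a) per set gives its best $\lambda$. □

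## 5. Discussion and conclusions

A matching of level sets, computed once for each pair of alternatives, gives the pairwise max regret under every consistent system of bounds on the capacity. This lowers the quadratic bound of [1] to an optimal linear one, and to constant amortized time during a session when $m\ge n$. Moreover, up to logarithmic factors, an optimal query can be found in the time needed to evaluate all regrets once by the formula. No assumption on the capacity is made beyond monotonicity.

These results are theoretical, and we report no experiments. They do not cover comparisons between arbitrary alternatives, and they do not bound the number of questions asked. Two natural problems remain. The first is to obtain the randomized bound of Proposition 6 deterministically. The second is to optimize questionnaires whose depth is part of the input.

## Appendix

**Proof of Proposition 2.** After linear preprocessing, the position of a maximum or minimum of any segment of an array can be found in constant time [15]. By recursing on both sides of that position, the $\kappa$ entries of a segment lying above, or below, a given threshold are listed in time $O(1+\kappa)$ [16].

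*Weights.* Number the $2n$ pushes and services of Algorithm 1 chronologically. Put $h_0=0$. Let $h_t=h_{t-1}-a_i$ if event $t$ pushes $i$, and $h_t=h_{t-1}+b_j$ if it serves $j$. Let $D(i,j)$ be the weight of the triples in $(i,n]\times(0,j]$. The weight of the rectangle is
$$D(i_1,j_2)-D(i_2,j_2)-D(i_1,j_1)+D(i_2,j_1),$$
so it suffices to compute $D$.

We have $D(i,j)=0$ if $i=n$, if $j=0$, or if $i+1$ is pushed after the service of $j$. Otherwise, let event $\sigma$ be the push of $i+1$ and event $\tau>\sigma$ the service of $j$. Let $z_t$ be the total residual weight of the indices larger than $i$ that are on the stack after event $t$. These indices lie above all others and are consumed first. Hence $z$ obeys Lindley's recursion [17]:
$$z_{\sigma-1}=0,\qquad z_t=\big(z_{t-1}-(h_t-h_{t-1})\big)^+\quad(t\ge\sigma).$$
By induction, $z_\tau=\max_{\sigma-1\le t\le\tau}h_t-h_\tau$. Now $D(i,j)$ is the weight pushed during events $\sigma,\dots,\tau$, minus $z_\tau$. Prefix sums and one range maximum give it in constant time.

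*Listing.* In the list $M$, second indices are nondecreasing. The triples with second index in $(j_1,j_2]$ thus form a segment, whose ends are read from a precomputed table. Call a triple *low*, *middle* or *high* according to whether its first index is at most $i_1$, in $(i_1,i_2]$, or larger than $i_2$.

The list contains no subsequence high, low, middle; this is the classical forbidden pattern of a stack [18]. Indeed, when a high triple is created, all indices of $(i_1,i_2]$ have been pushed. If a low index is later on top of the stack, they have all been popped.

Let $t_1$ be the position of the first high triple ($+\infty$ if none), and $t_2$ that of the last middle triple ($0$ if none). Both are given by range queries on the arrays of first and last occurrences of each first index. Before $t_1$, the middle triples are those with first index larger than $i_1$. From $t_1$ to $t_2$, they are those with first index at most $i_2$. There are none after $t_2$. Intersecting these two ranges with our segment leaves two listing problems with a single threshold each. □

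**Proof of Proposition 5.** (a) The function $F-G$ is continuous and nonincreasing. If $F(0)\le G(0)$, return $0$. Otherwise, if $F(1)\ge G(1)$, return $1$. In the remaining case $F-G$ has a zero, and any zero minimizes $\max\{F,G\}$.

A binary search on the sign of $F-G$ locates a zero between two consecutive elements of $T$. A second binary search, among the $O(m)$ breakpoints lying between them, gives an interval that contains a zero and on which all $2m$ functions are affine. These searches use $O(L)$ evaluations, each of cost $O(mL)$. On the final interval, we build the two upper envelopes of $m$ lines and intersect them in time $O(m\log m)$.

(b) If $F(0)<\rho$ the interval is $[0,1]$, and if $F(1)\ge\rho$ it is empty. Otherwise, the same two searches give $t<t'$ with $F(t)\ge\rho>F(t')$ and all $m$ functions affine on $[t,t']$. Solving $m$ linear inequalities gives the endpoint. The case of $G$ is symmetric. □

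**Proof of Proposition 7.** A *labeled tree* is a binary tree of depth at most $d$ with a pair $(A,\lambda)$, $A\ne\emptyset$, $\lambda\in[0,1]$, at each internal node and an alternative at each leaf. Admissibility is not required. The *score* of a leaf labeled $x$ is $\max_y\Phi_{xy}(\tilde l^x,\tilde u^y)$, where $\tilde l^x$ and $\tilde u^y$ result from applying (2) along its branch. If the branch is consistent with $\mathcal P$, this is the max regret of $x$ at that leaf. The score of the tree is the largest score of a leaf.

Every questionnaire gives a labeled tree whose score is its value, by putting a best alternative at each leaf. Conversely, scan a labeled tree from the root. At an inadmissible node, one of the two answers is implied by the earlier statements, and we replace the node by the subtree of that answer. The result is a questionnaire whose value is at most the original score. It therefore suffices to minimize the score.

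Consider a node $(A,\lambda)$. Let $A'$ be the intersection of the sets $X_{(r_x^-(A))}$, over the labels $x$ of the leaves in its positive subtree. Then $A'\supseteq A$, and $r_x^-(A')=r_x^-(A)$ for these labels. Replacing $A$ by $A'$ thus preserves the scores in the positive subtree. It does not increase those in the negative subtree, since $r_y^+(A')\le r_y^+(A)$ for all $y$. Hence we may assume that every set in the tree is an intersection of at most $2^{d-1}$ level sets.

For fixed $d$, there are polynomially many choices for the shape of the tree, its sets and its leaf labels. There are also polynomially many ways to order its thresholds relative to one another and to the elements of $T$. Once such an order is imposed by weak inequalities, every $\Phi_{xy}(\tilde l^x,\tilde u^y)$ is affine in the thresholds, by (3). Minimizing the score is then a linear program with at most $2^d$ variables, which can be solved in polynomial time by enumerating its vertices. □
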